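# Entrywise Learning of Linear Dynamical Systems from Short Trajectories: Exact Exponents and Symmetry-separation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how long a $d$-dimensional linear dynamical system must be observed before every entry of its transition matrix can be estimated to a fixed accuracy. For symmetric matrices, $O(\log d)$ steps are known to suffice. We assume only that the operator norm is at most $\rho<1$. Let $E_k$ be the best uniform error in approximating the transition matrix by a noncommutative polynomial of degree $k$ in its autocovariances. Our first result attains every error above $E_k$ from $d^{1-1/k}$ steps, up to logarithmic factors. Our second result shows that no estimator attains an error below $E_k$ from $o(d^{1-1/(k+1)})$ steps. We also prove that $E_k$ is positive and decays exactly exponentially in $k$. The required length is therefore sublinear in $d$ at every fixed accuracy, but its exponent tends to one as the accuracy improves. In particular, the logarithmic guarantee fails without symmetry.

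## 1 Introduction

Linear dynamical systems are a basic model for interacting time series in control, econometrics and network science [12]. The state evolves according to
$$x_t=Wx_{t-1}+\xi_t,\qquad 1\le t\le T, \tag{1}$$
and $W_{ij}$ measures the direct influence of coordinate $j$ on coordinate $i$. The dimension $d$ often exceeds $T$. Least squares is then underdetermined, and the usual remedy is to assume that $W$ is sparse.

Vu, Lokhov and Vuffray [17] recently showed that symmetry can replace sparsity: a stable symmetric matrix can be learned to a fixed entrywise accuracy from $T=O(\log d)$ steps. Influence is usually directed, however, and their result leaves the following questions open.

1. Does a logarithmic trajectory suffice when $W$ is not symmetric?
2. If not, can the entries still be learned from $o(d)$ steps?
3. What is the best accuracy attainable from $T=d^\alpha$ steps?

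We answer all three, starting from an idea of Cole, Zhao, Lu and Zhang [7] in the theory of in-context learning. They observe that, on a long trajectory, a layer of linear attention computes a low-degree expression in the stationary covariances. These covariances depend on $W$, and the expression cannot equal $W$ for all tasks. Deep models reduce the error by unrolling the Richardson iteration. We show that in high dimension this obstruction applies to *every* estimator, with the exponent of $T$ taking the role of depth. Our contributions are as follows.

1. We estimate any polynomial of degree $k$ in the autocovariances, entry by entry, from about $d^{1-1/k}$ steps (Theorem 1). We also construct polynomials that use long lags to improve on unrolled least squares (Proposition 1).
2. We prove that no estimator beats the best polynomial of degree $k$ until $T$ reaches order $d^{1-1/(k+1)}$ (Theorem 2), and that no finite degree is exact (Proposition 2).

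Together, these results identify the limit of the minimax risk at $T=d^\alpha$, including its constant, away from the transition exponents $1-1/k$ (Corollary 1).

### 1.1 Related work

**Learning linear dynamical systems:** Least squares has sharp guarantees once $T$ is at least of order $d$ [14]. Shorter trajectories suffice under sparsity or $\ell_1$ constraints [2, 9]. For dense continuous-time systems, [3] proves a lower bound linear in $d$, but it concerns the signs of entries of size $d^{-1/2}$ and does not address fixed accuracy. For symmetric matrices, Chen, Wang and Shen [6] observed that $W$ is a difference of two autocovariances. The closest result to ours is the logarithmic bound of [17].

**Dense problems with IID data:** Limits on inference without sparsity appear in [4, 16]. Kong and Valiant [10] estimate the residual variance of a well-conditioned regression by approximating the inverse covariance with a polynomial. They prove upper and lower bounds of the form $d^{1-\Theta(1/\log(1/\varepsilon))}$, and our upper bound follows the same principle. In their problem the covariance and the regression vector can be chosen separately. In (1), one matrix determines both, and the symmetric case shows that this can remove the difficulty altogether.

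**Techniques:** The duality between polynomial approximation and moment matching is classical [5, 11]. Fresh samples for the factors of a Neumann series are used in [1]. Our information bound uses the Stein–Haff identity [8]. It constructs an explicit certificate, in a spirit similar to [15].

### 1.2 Organization

Section 2 defines the problem, Section 3 states the results, and Section 4 outlines the arguments. Section 5 lists remaining questions. Appendices A and B prove the upper and lower bounds, and Appendix C collects auxiliary facts.

## 2 Set-up

### 2.1 The observation model

We observe $x_1,\dots,x_T\in\mathbb R^d$ from (1), with $d\ge2$ and independent $\xi_t\sim N(0,I_d)$. A known noise level can be scaled to one. We write $\|\cdot\|$ for the operator norm and $\|M\|_{\max}=\max_{ij}|M_{ij}|$.

**Assumption 1.** For a fixed, known $\rho\in(0,1)$, we have $\|W\|\le\rho$.

The stationary autocovariances are
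$$\Gamma_0=\sum_{j\ge0}W^j(W^\top)^j,\qquad \Gamma_a=W^a\Gamma_0,\qquad \Gamma_{-a}=\Gamma_a^\top\quad(a\ge0).$$
They satisfy $\Gamma_0=I+W\Gamma_0W^\top$ and $I\preceq\Gamma_0\preceq(1-\rho^2)^{-1}I$. We consider the *zero start* $x_0=0$ and the *stationary start* $x_0\sim N(0,\Gamma_0)$. Statements hold for each unless we say otherwise.

### 2.2 Polynomials in the autocovariances

A *monomial* of degree $j$ is a product $\Gamma_{a_1}\cdots\Gamma_{a_j}$ with arbitrary integer lags, viewed as a function of $W$. The empty product is $I$. Let $\mathcal P_k$ be the real linear span of the monomials of degree at most $k$, and define
$$E_k=\inf_{p\in\mathcal P_k}\ \sup_{\|W\|\le\rho}\|W-p(W)\|.$$
The supremum runs over real square matrices of all sizes, so $E_k$ depends only on $k$ and $\rho$.

### 2.3 Loss functions

The minimax risk is
$$\mathcal R(d,T)=\inf_{\widehat W}\ \sup_{\|W\|\le\rho}\mathbb E\|\widehat W-W\|_{\max}.$$
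The sample complexity $T^*(d,\varepsilon)$ is the least $T$ at which some estimator satisfies $\|\widehat W-W\|_{\max}\le\varepsilon$ with probability at least $3/4$ for every admissible $W$. Estimators may be randomized and have no computational restrictions.

## 3 Main results

### 3.1 Error bound for polynomial estimators

**Theorem 1.** *Let $k\ge1$ and $\varepsilon>E_k$. There are a constant $C=C(k,\rho,\varepsilon)$ and an estimator such that, for $T\ge C(d^{1-1/k}+\log d)\log d$,*
$$\sup_{\|W\|\le\rho}\mathbb P\big(\|\widehat W-W\|_{\max}>\varepsilon\big)\le 1/d.$$
*For one prescribed entry, error $\varepsilon$ is attained with probability $3/4$ once $T\ge C(d^{1-1/k}+\log d)$.*

The estimator multiplies empirical autocovariances and takes medians. It runs in polynomial time for fixed $k,\rho,\varepsilon$. The next result bounds the accuracy it can reach.

**Proposition 1.** *For every $k\ge1$, $\;E_k\le\min\{\rho^{2k+1},\,k4^k\rho^{4k-1}\}$.*

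The first bound comes from the Richardson iteration. The second needs longer lags. Indeed, for a scalar $w$, a polynomial of degree $k$ in $\Gamma_0,\Gamma_{\pm1}$ has the form $N(w)/(1-w^2)^k$ with $\deg N\le2k$. Its error has a numerator of degree $2k+1$ with leading coefficient $\pm1$, so Chebyshev's theorem gives a worst-case error of at least $4^{-k}\rho^{2k+1}$. Unrolled least squares therefore has suboptimal bias when $k\ge2$ and $\rho$ is small.

### 3.2 A lower bound for all estimators

We first show that no choice of lags or coefficients makes a polynomial exact.

**Proposition 2.** *For every $k\ge1$, $\;E_k\ge\frac12\,48^{-2k}\rho^{4k-1}$.*

Thus the power $4k-1$ is sharp, and $\log(1/E_k)=\Theta(k)$ for each $\rho$. Our main theorem turns this approximation error into a statistical limit.

**Theorem 2.** *Let $k\ge1$, $0<\varepsilon<E_k$ and $\beta\in(0,1)$. There are $c,d_0>0$, depending only on $k,\rho,\varepsilon,\beta$, such that for $d\ge d_0$ and $T\le c\,d^{1-1/(k+1)}$, every estimator satisfies*
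$$\sup_{\|W\|\le\rho}\mathbb P\big(\|\widehat W-W\|_{\max}>\varepsilon\big)\ge1-\beta .$$
*Under the stationary start, also $\sup_{\|W\|\le\rho}\mathbb P(|\widehat W_{21}-W_{21}|>\varepsilon)\ge(1-\beta)/2$.*

**Corollary 1.** *Fix $\rho\in(0,1)$ and let $d\to\infty$.*

1. *If $1-\frac1k<\alpha<1-\frac1{k+1}$, then $\mathcal R(d,\lfloor d^\alpha\rfloor)\to E_k>0$.*
2. *If $k\ge2$ and $E_k<\varepsilon<E_{k-1}$, then*
$$d^{1-1/k}\lesssim T^*(d,\varepsilon)\lesssim d^{1-1/k}\log d .$$
*For one off-diagonal entry under the stationary start, the sample complexity is $\Theta(d^{1-1/k})$.*
3. *For every sufficiently small fixed $\varepsilon$, $\;T^*(d,\varepsilon)=d^{1-\Theta(1/\log(1/\varepsilon))}$, with constants in the exponent depending only on $\rho$.*
4. *$\mathcal R(d,T_d)\to0$ if and only if $\liminf \log T_d/\log d\ge1$.*

### 3.3 Comparing symmetric and non-symmetric dynamics

For symmetric $W$, we have $\Gamma_a=W^{|a|}(I-W^2)^{-1}$, and hence $W=\Gamma_1-\Gamma_3$ [6]. Degree one is already exact, which explains why very short trajectories suffice.

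Four coordinates show what fails in general. Let coordinate 4 drive coordinates 1 and 3, each with weight $b$. Let these drive coordinate 2 with nonzero weights $a$ and $a'$, where $a(1+b^2)+a'b^2=0$. Coordinates 1 and 2 are then uncorrelated at every lag, although $W_{21}=a$. The edge can only be detected through coordinates 3 and 4. Once these are rotated into a large space of white noise, detection requires a statistic of degree two and order $\sqrt d$ steps. Proposition 2 produces such cancellations at every degree.

## 4 Proof sketches

### 4.1 Proof sketch for Theorem 1

We estimate the factors of each monomial on separate stretches of the trajectory, each of length $n$. Applied to a unit vector, the error of one factor has squared norm of order $d/n$. The leftmost error is tested against a fixed vector and costs only $1/n$. An entry therefore has variance $O(1/n+d^{k-1}/n^k)$.

### 4.2 Proof sketch for Theorem 2

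Duality gives a small matrix $A$ and orthonormal vectors $e,f$ such that $f^\top Ae$ is close to $E_k$, while $f^\top w(A)e$ is negligible for all monomials $w$ of degree at most $k$. We use $e$ and $\pm f$ as the first two coordinates and rotate the others at random. The sufficient statistic consists of these two coordinates and the $T\times T$ Gram matrix of the states. The following lemma shows that it does not reveal the sign.

**Lemma 1.** *Let $U\in\mathbb R^{T\times m}$ be centered Gaussian. Suppose its stacked rows have covariance $\Sigma$, with $m\times m$ blocks $\Sigma_{st}$ and $K^{-1}I\preceq\Sigma\preceq KI$. Let $V_\theta\in\mathbb R^{m\times2}$, $\theta\in[0,\pi]$, be a smooth path with orthonormal columns and $\|\dot V_\theta\|\le1$. Assume that the entries of $V_\theta^\top w\dot V_\theta$ are at most $\eta$ in absolute value for every product $w$ of at most $k$ blocks of $\Sigma$.*

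*Let $Z\in\mathbb R^{T\times D}$ be an independent standard Gaussian matrix, and let $\mu_\theta$ be the law of $(UV_\theta,\,UU^\top+ZZ^\top)$. Then*
$$\mathrm{TV}(\mu_0,\mu_\pi)\le C(k,K)\Big(\sqrt{T^{k+1}/D^k}+\eta\,T^{2k+1}\Big).$$

The proof unrolls an iteration on the score. We split $Z$ into $k$ independent groups of columns. Each group absorbs one change of the Gram matrix and shrinks the score by a factor of order $\sqrt{T/D}$. Each step also introduces one more factor $\Sigma$, so the hypothesis permits $k$ steps.

## 5 Conclusion and discussion

At a fixed accuracy $\varepsilon$ outside the set $\{E_k\}$, the sample complexity exponent is determined by the least degree at which the autocovariances approximate the transition matrix. Symmetric systems need degree one, whereas general systems need degree $\Theta(\log(1/\varepsilon))$.

We have not found a closed form for $E_k$, and a factor $\log d$ remains in the simultaneous bound of Corollary 1. We also do not track the constants when $k$ grows with $d$. Finally, the lower bound applies to every class of systems containing ours, but the upper bound uses the operator norm constraint and Gaussian noise.

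## A Proofs for Section 3.1

**Proof of Theorem 1.** Fix $p\in\mathcal P_k$ with uniform error $\varepsilon'<\varepsilon$, and let $\ell$ bound the absolute values of its lags. Constants may depend on $p,\rho,\varepsilon$.

**Step 1: independent blocks.** Suppose first that we have $k$ independent stationary blocks of $n+2\ell$ states. In each block, put $\widehat\Gamma_a=n^{-1}\sum_t x_{t+a}x_t^\top$, summing over the middle $n$ times. The error $\Xi=\widehat\Gamma_a-\Gamma_a$ has mean zero.

For unit vectors $y,z$, the variable $y^\top\widehat\Gamma_az$ is a quadratic form in the block whose matrix has squared Frobenius norm $1/n$. Lemma 5 gives
$$\mathbb E(y^\top\Xi z)^2\le C/n,\qquad \mathbb E\|\Xi z\|^2\le Cd/n. \tag{2}$$

Define $\widehat p$ by estimating the $i$th factor of every monomial from the $i$th block. Expand each factor as $\Gamma_a+\Xi$. In an entry of a term with $s\ge1$ errors, apply the first bound of (2) conditionally to the leftmost error, and the second bound to the others. The second moment is at most $Cn^{-1}(d/n)^{s-1}$. Hence
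$$\mathbb E\big(\widehat p_{ij}-p(W)_{ij}\big)^2\le C\big(n^{-1}+d^{k-1}n^{-k}\big).$$
For $n=\lceil C'd^{1-1/k}\rceil$ with $C'$ large, Chebyshev's inequality gives $\mathbb P(|\widehat p_{ij}-W_{ij}|>\varepsilon)\le1/8$.

**Step 2: all entries.** Take the entrywise median of $r=O(\log d)$ independent copies of $\widehat p$. By Hoeffding's inequality and a union bound, its error exceeds $\varepsilon$ with probability at most $d^{-2}$.

**Step 3: one trajectory.** Start each of the $kr$ blocks $q$ steps after the preceding block ends, or after time zero for the first block. Given the past, its initial state has law $N(W^qx,G_q)$, where $x$ is the state $q$ steps earlier and
$$G_q=\Gamma_0-W^q\Gamma_0(W^\top)^q\succeq I .$$
Under either start, $\mathbb E xx^\top\preceq\Gamma_0$. The Gaussian divergence formula therefore gives
$$\mathbb E\,\mathrm{KL}\big(N(W^qx,G_q)\,\|\,N(0,\Gamma_0)\big)\le\tfrac12\log\det(\Gamma_0G_q^{-1})\le\frac{d\rho^{2q}}{2(1-\rho^2)}.$$
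By the chain rule and Pinsker's inequality, some $q=O(\log d)$ puts the blocks within total variation $1/(8d)$ of independent stationary blocks. The total length is at most $kr(n+2\ell+q)$. This proves the first claim, and $r=1$ proves the second. ∎

**Proof of Proposition 1.** With $\alpha=1-\rho^2$, we have $\|I-\alpha\Gamma_0\|\le\rho^2$ and
$$W-\alpha\Gamma_1\sum_{j=0}^{k-1}(I-\alpha\Gamma_0)^j=W(I-\alpha\Gamma_0)^k .$$
Thus $E_k\le\rho^{2k+1}$. This also implies the second bound when $\rho^2>1/2$, so assume $\rho^2\le1/2$.

The Lyapunov equation gives $W=\Gamma_1-\Gamma_2W^\top$ and $W^\top=\Gamma_{-1}-W\Gamma_{-2}$. Substituting these alternately shows that $W-(-1)^kR_k\in\mathcal P_k$, where
$$R_k=\Gamma_2^{\lceil k/2\rceil}\,W^{\#}\,\Gamma_{-2}^{\lfloor k/2\rfloor},$$
and $W^\#$ is $W$ for even $k$ and $W^\top$ for odd $k$.

Put $h=\Gamma_0-I$, so that $\|h\|\le\tau:=2\rho^2\le1$. Expanding the $k$ factors $\Gamma_0=I+h$ in $R_k$ gives $2^k$ terms $XY$. Here $X$ is a word in $W,h$ and $Y$ is a word in $W^\top,h$. Together they contain $2k+1$ letters $W$ or $W^\top$, and some number $b$ of letters $h$.

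If $b\ge k-1$, discard the term, at a cost of at most $\rho^{2k+1}\tau^{k-1}$. Otherwise put $n=k-2-b$ and replace it by
$$X\Gamma_0\,r_n(h)\,\Gamma_0Y,\qquad r_n(h)=\sum_{i=0}^n(i+1)(-h)^i .$$
A word in $W,\Gamma_0$ that ends in $\Gamma_0$ is a monomial, with one factor for each $\Gamma_0$. The same holds for its transpose. So the replacement lies in $\mathcal P_{b+2+n}=\mathcal P_k$. Since
$$I-\Gamma_0^2r_n(h)=(n+2)(-h)^{n+1}-(n+1)(-h)^{n+2},$$
the replacement costs at most $2k\rho^{2k+1}\tau^{k-1}$. Summing over the $2^k$ terms gives $k4^k\rho^{4k-1}$. ∎

## B Proofs for Section 3.2

### B.1 The approximation lower bound

We replace $W,W^\top$ by noncommuting letters $u,v$ and set
$$g=\sum_{j\ge0}u^jv^j,\qquad \gamma_a=u^ag,\qquad\gamma_{-a}=gv^a\quad(a\ge0).$$
Given $p\in\mathcal P_k$, written as a combination of monomials, let $q(u,v)$ be the formal series obtained from $W-p(W)$ by this replacement. Put $M=\sup_{\|W\|\le\rho}\|q(W,W^\top)\|$. Our first lemma removes the constraint that the two arguments be transposes.

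**Lemma 2.** *If $A,B$ are real square matrices of the same size with norms at most $\rho/2$, then $\|q(A,B)\|\le2\cdot9^kM$.*

*Proof.* Define
$$W_0=A\oplus B^\top,\qquad \Pi_\pm=\tfrac12\begin{pmatrix}I&\pm I\\ \pm I&I\end{pmatrix},\qquad S_z=\Pi_++z\Pi_-,$$
and let $F(z)=q(W_0,S_zW_0^\top S_z^{-1})$ for $z\neq0$. Each $\gamma_a$ becomes a convergent sum of terms $W_0^iS_z(W_0^\top)^jS_z^{-1}$. Hence $F$ is a Laurent polynomial with exponents in $[-k,k]$.

For $z\in[1/4,4]$, the matrix $W=S_z^{-1/2}W_0S_z^{1/2}$ has norm at most $\rho$, and
$$F(z)=S_z^{1/2}\,q(W,W^\top)\,S_z^{-1/2}.$$
Thus $\|F(z)\|\le2M$ on this interval.

It follows that $F(z)+F(1/z)$ is a polynomial of degree at most $k$ in $x=z+1/z$, bounded by $4M$ on $[2,17/4]$. Rescaling that interval to $[-1,1]$ sends $x=-2$ to $-41/9$. Chebyshev's growth inequality, applied to each bilinear form, gives
$$2\|F(-1)\|\le4M\Big(\tfrac{41}9+\sqrt{(\tfrac{41}9)^2-1}\Big)^k=4M\cdot9^k .$$
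Finally, $S_{-1}$ swaps the two summands, so $F(-1)=q(A,B)\oplus q(B^\top,A^\top)$. ∎

Next we separate $u$ from all monomials using only short words.

**Lemma 3.** *There is a function $\varphi$ on words in $u,v$, supported on words of length at most $4k-1$ and bounded in absolute value by $2\cdot4^k$, whose linear extension satisfies*
$$\varphi(u)=1,\qquad\varphi(\gamma_{a_1}\cdots\gamma_{a_j})=0\quad\text{for all }0\le j\le k,\ a_i\in\mathbb Z.$$

*Proof.* **Step 1: a representation.** Take the vector space whose basis consists of the nonempty tuples of nonnegative integers. Put $c_m=(-1)^m(1-m)$, and define operators
$$v(m_0,\dots,m_s)=(m_0,\dots,m_s,0),\qquad u(m_0,\dots,m_s)=c_{m_s}\,(m_0,\dots,m_{s-2},m_{s-1}+1),$$
with $u$ equal to zero on tuples of length one. Words act from right to left.

The operator $h=uv$ adds one to the last entry, and $uh^mv=c_mh$. Since $c_1=0$, we have $u^jv^j=0$ for $j\ge2$, so $g$ acts as $1+h$. For $n\ge2$,
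$$ug^nv=\sum_{m=0}^n\binom nm(-1)^m(1-m)\,h=0. \tag{3}$$

Let $\psi(\omega)$ be the coefficient of the tuple $(1)$ in
$$\omega\,gv\,(0)=\omega\,[(0,0)+(0,1)].$$
Then $\psi(u)=c_0+c_1=1$.

Consider any product $w$ of the $\gamma_a$. If no lag is positive, $w$ cannot shorten a tuple, so $\psi(w)=0$. Otherwise, take the last positive lag in $w\gamma_{-1}$. It is followed by zero or more factors $\gamma_0$ and then by a negative lag. This produces a factor $ug^nv$ with $n\ge2$, so again $\psi(w)=0$ by (3).

**Step 2: truncation.** Set $\varphi(\omega)=\psi(\omega)$ if the consecutive pair $uv$ occurs at most $k$ times in $\omega$, and $\varphi(\omega)=0$ otherwise. Every word in a product of at most $k$ of the $\gamma_a$ has at most $k$ such pairs. The required identities therefore hold for $\varphi$.

**Step 3: support and size.** Suppose $\varphi(\omega)\neq0$ and $\omega\ne u$. Consider a run of $\omega$ from $(0,0)$ or $(0,1)$ to $(1)$ with nonzero weight. If $\omega$ has $r$ letters $u$, it has $r-1$ letters $v$.

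The first operation is not $u$. That would give $(1)$ at once, and any later return to length one would increase the first entry. So an entry equal to zero can only be removed immediately after a $v$, which happens at most $k$ times. Every other removed entry is at least two, because $c_1=0$.

The removed entries sum to at most $r$: the initial sum is at most one, there are $r$ increments, and the final sum is one. Hence $2(r-k)\le r$, so $r\le2k$ and $\omega$ has length at most $4k-1$. Since $|c_m|\le2^m$, each of the two runs has weight at most $2^r\le4^k$ in absolute value. ∎

**Proof of Proposition 2.** Take the words of length at most $4k-1$ as an orthonormal basis. Let $A$ and $B$ be $\rho/2$ times left multiplication by $u$ and $v$, with words that become too long sent to zero. Applied to the empty word, $q(A,B)$ has coordinates $(\rho/2)^{|\omega|}q_\omega$, where $q_\omega$ is the coefficient of $\omega$ in $q$.

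There are fewer than $16^k$ basis words, so $\|\varphi\|_2\le2\cdot16^k$. Lemmas 2 and 3 give
$$1=\varphi(q)\le 2\cdot16^k\,(2/\rho)^{4k-1}\cdot2\cdot9^kM=2\cdot48^{2k}\rho^{-(4k-1)}M .$$
Taking the infimum over $p$ completes the proof. ∎

### B.2 The information bound

**Proof of Lemma 1.** Constants depend only on $k$ and $K$. The bound is trivial if $D<20kT$, so assume that $D'=\lfloor D/k\rfloor\ge20T$.

Split $Z$ into $k$ groups of $D'$ columns, and condition on any columns left over. The groups have independent Gram matrices $G_1,\dots,G_k$. Put
$$H_j=\big(I_T-(D'-T-1)G_j^{-1}\big)\otimes I_m .$$
By Lemma 6, $\mathbb EH_j^2\preceq\lambda^2I$, where $\lambda^2=3T/D'\le1$.

Let $\mathbf u$ be the vector of stacked rows of $U$, and write $s(B)=\mathbf u^\top\Sigma^{-1}B\mathbf u-\operatorname{tr}B$. For a random matrix, write $|B|_2=(\mathbb E\|B\|_F^2)^{1/2}$. If $B$ is independent of $\mathbf u$, Lemma 5 gives $\|s(B)\|_{L^2}\le C|B|_2$.

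**Step 1: the iteration.** Fix $\theta$ and set
$$\mathbf V=I_T\otimes V_\theta,\qquad\dot{\mathbf V}=I_T\otimes\dot V_\theta,\qquad P=\mathbf V\mathbf V^\top,\qquad J=\mathbf V\dot{\mathbf V}^\top .$$
Define
$$B_0=J-\Sigma J^\top\Sigma^{-1},\qquad B_1=\Sigma\big(J^\top H_1-H_1\Sigma J^\top\Sigma^{-1}\big),\qquad B_j=\Sigma H_jB_{j-1}\quad(2\le j\le k).$$
The only randomness in $B_j$ comes from $G_1,\dots,G_j$. A quadratic form is unchanged when its matrix is transposed, so
$$\mathbf u^\top\Sigma^{-1}B_0\mathbf u=0,\qquad\operatorname{tr}B_0=0,\qquad \mathbf u^\top\Sigma^{-1}B_j\mathbf u=\mathbf u^\top H_jB_{j-1}\mathbf u\quad(1\le j\le k). \tag{4}$$
Since $\|J\|_F^2\le2T$, independence gives
$$|B_k|_2\le C\sqrt T\lambda^k. \tag{5}$$

**Step 2: the small terms.** Consider $\mathbf V^\top\Pi\dot{\mathbf V}$, where $\Pi$ is a product of at most $k$ copies of $\Sigma$ and of distinct matrices $H_j$. Each entry is a sum of at most $T^{2k-1}$ terms. Each term is an entry of some $V_\theta^\top w\dot V_\theta$, multiplied by independent variables with second moments at most one. The Frobenius norm and the trace of this $2T\times2T$ matrix therefore have $L^2$ norm at most $2\eta T^{2k}$.

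Put $N_0=PB_0-J=-P\Sigma J^\top\Sigma^{-1}$, and $N_j=PB_j$ for $1\le j<k$. For $j\ge1$,
$$B_j=(\Sigma H_j\cdots\Sigma H_2)\,\Sigma\dot{\mathbf V}\mathbf V^\top H_1-(\Sigma H_j\cdots\Sigma H_1)\,\Sigma\dot{\mathbf V}\mathbf V^\top\Sigma^{-1}.$$
In $N_j$, at most $j+1\le k$ copies of $\Sigma$ lie between $\mathbf V^\top$ and $\dot{\mathbf V}$. In $\operatorname{tr}B_j$, cyclicity cancels $\Sigma^{-1}$ and leaves $j$ copies in each term. Consequently,
$$|N_j|_2\le C\eta T^{2k}\quad(j<k),\qquad\|\operatorname{tr}B_j\|_{L^2}\le C\eta T^{2k}\quad(j\le k). \tag{6}$$
The corrected matrices $L_j=B_j-N_j$ satisfy
$$\mathbf V^\top L_0=\dot{\mathbf V}^\top,\qquad \mathbf V^\top L_j=0\quad(1\le j<k). \tag{7}$$

**Step 3: integration by parts.** Let $F$ be smooth and compactly supported, and put $\Phi=F(UV_\theta,UU^\top+ZZ^\top)$. For $0\le j<k$, let $U_j$ be the matrix whose stacked rows form $L_j\mathbf u$. Moving $\mathbf u$ in the direction $L_j\mathbf u$ moves the second argument of $F$ in the direction $\Delta_j=U_jU^\top+UU_j^\top$.

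Gaussian integration by parts, conditional on $Z$, gives
$$\mathbb E\big[\nabla_1F\cdot\mathbf V^\top L_j\mathbf u+\partial_{\Delta_j}F\big]=\mathbb E[\Phi\,s(L_j)].$$
The matrix $\Delta_j$ does not depend on $G_{j+1}$. Lemma 6, applied to $G_{j+1}$ with everything else fixed, gives
$$\mathbb E[\partial_{\Delta_j}F]=\mathbb E[\Phi\,\mathbf u^\top H_{j+1}L_j\mathbf u].$$
Subtracting, summing over $j$ and using (7), we obtain
$$\frac{d}{d\theta}\mathbb E\Phi=\mathbb E[\Phi\,\mathcal S],\qquad \mathcal S=\sum_{j=0}^{k-1}\big(s(L_j)-\mathbf u^\top H_{j+1}L_j\mathbf u\big).$$

**Step 4: telescoping.** By (4),
$$\mathcal S=-s(B_k)-\sum_{j=1}^k\operatorname{tr}B_j-\sum_{j=0}^{k-1}\big(s(N_j)-\mathbf u^\top H_{j+1}N_j\mathbf u\big).$$
Each $N_j$ has rank at most $2T$, so $|\operatorname{tr}(\Sigma H_{j+1}N_j)|\le K\sqrt{2T}\,\|H_{j+1}N_j\|_F$. With Lemma 5, this gives
$$\|\mathbf u^\top H_{j+1}N_j\mathbf u\|_{L^2}\le C\sqrt T\,|N_j|_2 .$$
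Equations (5) and (6) now yield
$$\|\mathcal S\|_{L^2}\le C\big(\sqrt T\lambda^k+\eta T^{2k+1}\big).$$
Integrating over $\theta$ and taking the supremum over $\|F\|_\infty\le1$ proves the lemma. ∎

### B.3 The hard instances

The definition of $E_k$ allows arbitrarily large matrices. We need a nearly extremal one that fits inside $\mathbb R^d$.

**Lemma 4.** *Let $0<\delta<E_k$ and let $\ell\ge1$ be an integer. There are a matrix $A$ of size at most $(\ell+1)^{2k}+1$ with $\|A\|\le\rho$, and orthonormal vectors $e,f$, such that $f^\top Ae=\delta$ and*
$$|f^\top w(A)e|\le2k\rho^\ell(1-\rho^2)^{-k}$$
*for every monomial $w$ of degree at most $k$.*

*Proof.* List as $w_1,\dots,w_N$ the monomials of degree at most $k$ with lags in $[-\ell,\ell]$, including $I$. Let $\mathcal K\subset\mathbb R^{1+N}$ consist of the vectors
$$\big(f^\top Ae,\ f^\top w_1(A)e,\dots,f^\top w_N(A)e\big),$$
where $\|A\|\le\rho$, the size of $A$ is arbitrary, and $e,f$ are unit vectors. Direct sums, with the vectors weighted by $\sqrt t$ and $\sqrt{1-t}$, show that $\mathcal K$ is convex. It is also symmetric, so zero lies in its relative interior.

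Take $\delta<\delta'<E_k$. Suppose $(\delta',0)$ lies outside the closure of $\mathcal K$. Separation and symmetry give coefficients $b_0,\dots,b_N$ with
$$\sup_{\|A\|\le\rho}\Big\|b_0A+\sum_ib_iw_i(A)\Big\|<b_0\delta' .$$
Then $b_0>0$, and dividing by it contradicts the definition of $E_k$. So $(\delta',0)$ lies in the closure. The point $(\delta,0)$ lies strictly between it and zero, and hence belongs to $\mathcal K$. Fix corresponding $A,e,f$. The monomial $I$ gives $e\perp f$.

Now compress $A$ to the span of $f$ and the vectors
$$A^{i_1}(A^\top)^{j_1}\cdots A^{i_k}(A^\top)^{j_k}e,\qquad0\le i_s,j_s\le\ell .$$
This family of words is closed under deleting the leftmost letter. By induction, the compression preserves all the displayed vectors, and in particular it preserves $f^\top Ae$.

Expand a monomial $w$ using the series for its autocovariances. The terms with some exponent above $\ell$ have total norm at most $k\rho^\ell(1-\rho^2)^{-k}$, both before and after compression. If all lags of $w$ lie in $[-\ell,\ell]$, then $f^\top we$ was zero before compression, and only these terms change. If some lag lies outside $[-\ell,\ell]$, every term is of this kind. The bound follows in both cases. ∎

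**Proof of Theorem 2.** Fix $\varepsilon<\delta<E_k$ and take $c\le1$, so that $T\le d$. Apply Lemma 4 with $\ell=O(\log d)$ large enough that its bound is at most $\eta=d^{-2k-2}$. The size $m$ of $A\oplus A$ is $O((\log d)^{2k})$. Put $D=d-m$.

**Step 1: two priors.** Define
$$V_\theta=\begin{pmatrix}e&\cos\theta\,f\\0&\sin\theta\,f\end{pmatrix}.$$
Let $O$ be uniform among the $d\times d$ orthogonal matrices whose first two columns are those of $V_\theta$, padded with zeros. Set
$$W=O^\top(A\oplus A\oplus0_D)\,O .$$
Then $\|W\|\le\rho$ and $W_{21}=\delta\cos\theta$. The values $\theta=0,\pi$ give two priors, under which $W_{21}=\pm\delta$.

The data matrix is $X=[U\ Z]O$, where $U$ is a trajectory of $A\oplus A$ and $Z$ is standard Gaussian. Its first two columns are $UV_\theta$, and $XX^\top=UU^\top+ZZ^\top$. Given these two statistics, the other columns are uniform on an orbit under right multiplication by orthogonal matrices. This conditional law depends neither on $\theta$ nor on the law of $U$. It therefore suffices to compare the two statistics.

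**Step 2: the stationary start.** Here $\Sigma_{st}=\Gamma_{s-t}(A)\oplus\Gamma_{s-t}(A)$. For a monomial $w=w(A)$ of degree at most $k$,
$$V_\theta^\top(w\oplus w)\dot V_\theta=\begin{pmatrix}0&-\sin\theta\;e^\top wf\\0&0\end{pmatrix}.$$
Since $w^\top$ is also a monomial, the entries are bounded by $\eta$. By Lemmas 1 and 5, the two mixture laws $P_\pm$ of $X$ satisfy
$$\mathrm{TV}(P_+,P_-)\le C\big(c^{(k+1)/2}+d^{-1}\big). \tag{8}$$
For small $c$ and large $d$, this is at most $\min\{\beta,1/4\}$. An estimate of $W_{21}$ with error at most $\varepsilon$ determines its sign. The single-entry claim follows.

**Step 3: the zero start.** Write the stationary trajectory as $U=U^0+Y$. Here $U^0$ starts at zero, and the independent transient $Y$ has rows $((A\oplus A)^tx_0)^\top$. For $\theta\in\{0,\pi\}$, put
$$U'=U^0+YV_\theta V_\theta^\top .$$
Let $Q_\pm$ and $P'_\pm$ be the laws of $X$ built from $U^0$ and $U'$, respectively.

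We have $U'V_\theta=UV_\theta$. Since $\mathbb E\|Y\|_F^2\le Cm$ and $\mathbb E\|U\|_F^2\le CTm$,
$$\mathbb E\|UU^\top-U'U'^\top\|_F\le Cm\sqrt T .$$
Condition on $(U,U')$ and apply the last part of Lemma 6 to $ZZ^\top$. This gives $\mathrm{TV}(P_\pm,P'_\pm)\le Cm\sqrt{T/D}$, which tends to zero. By (8), $\mathrm{TV}(P'_+,P'_-)\le1/3$ for large $d$.

The precision matrix of $U^0$ is at most $4I$, by Lemma 5. Convexity of divergence and the Gaussian shift formula give
$$\mathrm{KL}(P'_\pm\|Q_\pm)\le2\,\mathbb E\|YV_\theta\|_F^2\le4(1-\rho^2)^{-2}=:M_0 .$$

For any event $\mathcal E$, one of $P'_+(\mathcal E)$ and $P'_-(\mathcal E^c)$ is at least $1/3$. The inequality $\mathrm{KL}(P\|Q)\ge P(\mathcal E)\log(1/Q(\mathcal E))-\log2$ then yields
$$Q_+(\mathcal E)+Q_-(\mathcal E^c)\ge c_0:=e^{-3(M_0+1)} .$$
Thus, under either start, the two mixture laws are at distance at most $1-c_0$, and $c_0$ depends only on $\rho$.

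**Step 4: amplification.** Choose $N$ with $(1-c_0/2)^N\le\beta$. Take the direct sum of $N$ independent copies of the construction, each of dimension $\lfloor d/N\rfloor$ and with an independent uniform sign. Pad it with zeros, and decrease $c$ so that the previous steps apply to each copy.

The posterior law of the signs is a product, so any procedure identifies all of them with probability at most $(1-c_0/2)^N$. An estimate with $\|\widehat W-W\|_{\max}\le\varepsilon$ identifies all of them. ∎

**Proof of Corollary 1.** For part 1, clip the entries of the estimator in Theorem 1 to $[-\rho,\rho]$ and let $\varepsilon\downarrow E_k$. For the reverse inequality, let $\varepsilon\uparrow E_k$ and $\beta\downarrow0$ in Theorem 2.

Part 2 combines Theorem 1 at degree $k$ with Theorem 2 at degree $k-1$.

By Propositions 1 and 2, the least $k$ with $E_k<\varepsilon$ and the greatest $k$ with $E_k>\varepsilon$ are both $\Theta(\log(1/\varepsilon))$. The two theorems then give part 3.

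Part 4 follows from part 1, the monotonicity of $\mathcal R$ in $T$, and $0<E_k\to0$. ∎

## C Auxiliary lemmas

**Lemma 5.** *Under either start, the covariance of $(x_1,\dots,x_T)$ lies between $(1+\rho)^{-2}I$ and $(1-\rho)^{-2}I$. Moreover, if $\mathbf u\sim N(0,\Sigma)$, then $\operatorname{Var}(\mathbf u^\top B\mathbf u)\le2\|\Sigma\|^2\|B\|_F^2$.*

*Proof.* The trajectory is $(I-S\otimes W)^{-1}\xi$. Here $S$ is the shift on $\mathbb R^T$ for the zero start, and the shift on $\ell^2(\mathbb Z)$ for the stationary start. Since $\|S\otimes W\|\le\rho$, the covariance operator obeys the stated bounds, and so do its compressions.

The variance equals twice the squared Frobenius norm of the symmetric part of $\Sigma^{1/2}B\Sigma^{1/2}$, which gives the second claim. ∎

**Lemma 6.** *Let $G=ZZ^\top$, where $Z\in\mathbb R^{T\times D}$ is standard Gaussian and $D\ge20T$. Put $H=I-(D-T-1)G^{-1}$. Let $\Delta$ be symmetric, and let $F$ be a bounded smooth function with bounded derivative. Then:*

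1. $\mathbb E\,\partial_\Delta F(G)=\frac12\mathbb E[F(G)\operatorname{tr}(H\Delta)]$;
2. $\mathbb E(\operatorname{tr}HB)^2\le3\|B\|_F^2/D$ *for every matrix $B$, and* $\mathbb EH^2\preceq(3T/D)I$;
3. $\mathrm{TV}(G+\Delta,G)\le\|\Delta\|_F/\sqrt D$.

*Proof.* The density of $G$ is proportional to $(\det G)^{(D-T-1)/2}e^{-\operatorname{tr}G/2}$. Its extension by zero to all symmetric matrices is continuously differentiable. Integration by parts gives part 1, which is the identity of [8].

With $\nu=D-T$, the inverse Wishart moment formulas [13] state that $\mathbb EH=0$ and
$$\mathbb EH_{ij}H_{kl}=\frac{2\delta_{ij}\delta_{kl}+(\nu-1)(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})}{\nu(\nu-3)} .$$
Using $(\operatorname{tr}B)^2\le T\|B\|_F^2$, we get
$$\mathbb E(\operatorname{tr}HB)^2\le\frac{2D}{\nu(\nu-3)}\|B\|_F^2\le\frac3D\|B\|_F^2 .$$
Applying this to each coordinate of $Hx$ gives $\mathbb E\|Hx\|^2\le3T\|x\|^2/D$, which completes part 2.

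For part 3, apply part 1 to $F(\cdot+t\Delta)$, integrate over $t\in[0,1]$, and use part 2 with the Cauchy–Schwarz inequality. ∎
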